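\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\oM}{\mathsf M}
\newcommand{\oP}{\mathsf P}
\newcommand{\oQ}{\mathsf Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Second-Order Strategic Law of Large Numbers\\ with Optimal Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strategic Law of Large Numbers of Chen, Chen, Gao, Yan and Zhang identifies the maximum of a Lipschitz function on a rectangle in $\R^d$ with the value of an $n$-round two-armed sampling problem, up to an error $O(n^{-1/2})$. This paper determines that error. We show that the value agrees with the solution of one parabolic equation, with diffusion coefficient $\sigma^2/(2n)$, up to a remainder that is uniform over all $1$-Lipschitz objectives. The remainder is $O(1/n)$ if the arms have zero skewness and $O(\sqrt{\log n}/n)$ in general. The first order is optimal in every dimension, and the second is optimal for every skewed noise when $d\ge2$. The noise needs only six moments. As consequences we obtain the exact leading constant in the original law, which does not involve the size of the rectangle, and an explicit second-order term whenever the maximizer is unique.

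\medskip\noindent\textbf{Keywords:} strategic sampling, global optimization, sublinear expectation, rate of convergence, diffusion approximation, HJB equation
\end{abstract}

\section{Introduction}
Global optimization over a rectangle can be restated as a problem of sequential sampling. Consider
\begin{equation}\label{opt}
\max_{x\in\Gamma}f(x),\qquad \Gamma=[\underline\mu_1,\overline\mu_1]\times\cdots\times[\underline\mu_d,\overline\mu_d],
\end{equation}
and give coordinate $j$ two arms with means $\underline\mu_j<\overline\mu_j$ and variance $\sigma^2$. A player pulls one arm per coordinate in each of $n$ rounds and is paid $f$ at the sample mean. Let $V_n(f)$ be the largest expected payment. The Strategic Law of Large Numbers (StLLN) of Chen, Chen, Gao, Yan and Zhang \cite[Theorems 2.1 and 2.2]{CCGYZ} states that, for bounded noise, $V_n(f)\to\max_\Gamma f$, and that for $f$ with Lipschitz constant $L_f$
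\begin{equation}\label{old}
\Big|V_n(f)-\max_\Gamma f\Big|\le \frac{L_f}{\sqrt n}\Big(\sigma\sqrt d+\sum_{j=1}^d r_j\Big)+O\Big(\frac{L_f}n\Big),\qquad r_j:=\frac{\overline\mu_j-\underline\mu_j}2 .
\end{equation}
The order $n^{-1/2}$ cannot be lowered uniformly in $f$, because noise pushes the sample mean across the boundary of $\Gamma$. A more accurate law must therefore identify the term of this order. That term depends on all the near-maximizers of $f$, since the player can watch the noise for a while before committing to one of them.

Our main result, Theorem \ref{thm-main}, identifies it for every Lipschitz $f$. Let $U_n(f)$ be the value of the Brownian control problem with drift in $\Gamma$ and volatility $\sigma/\sqrt n$. Together with the lower bounds of Theorem \ref{thm-sharp}, it gives, for $d\ge2$,
\[
\sup_{L_f\le1}|V_n(f)-U_n(f)|\asymp
\begin{cases}1/n,&\text{if all arms have zero skewness},\\ \sqrt{\log n}/n,&\text{otherwise}.\end{cases}
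\]
The upper bounds, and the lower bound $1/n$, hold also for $d=1$. Nothing is assumed about the smoothness or the maximizers of $f$, and the noise may be unbounded or lattice valued. Theorem \ref{thm-max} then returns to \eqref{opt}. It replaces the bracket in \eqref{old} by the best possible constant, which is at most $\sigma\sqrt{d/2}$.

The proof of the upper bound smooths the value function by a Gaussian whose variance is itself a controlled random walk. The random steps of this variance absorb the differences in the third, fourth and fifth moments between the true noise and Gaussian noise. Its drift, which keeps it positive, is paid for by slightly rescaling the noise. These payments form a martingale, so they add in squares.

\medskip\noindent{\bf Related Literature:}

(i) {\bf Rates in nonlinear laws of large numbers:} The StLLN is closely related to Peng's law of large numbers under sublinear expectation \cite{Peng}. Rates for that law were obtained by Fang, Peng, Shao and Song \cite{FPSS}, Song \cite{Song}, and Hu, Li and Li \cite{HLL}. For the two-armed model with $d=1$, \cite[Corollary 3.1]{HLL} gives the bound $L_f\sqrt{\sigma^2+r_1^2}/\sqrt n$. These works allow more general families of distributions than we do, but for Lipschitz functions they stop at the order $n^{-1/2}$. We know of no earlier approximation that goes beyond this order uniformly in $f$.

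(ii) {\bf Diffusion approximation of control problems:} Central limit theorems with a controlled mean appear in Chen and Epstein \cite{CE} and Chen, Feng and Zhang \cite{CFZ}. Abeille, Bouchard and Croissant \cite{ABC} derive rates in diffusive limits from the regularity of the limiting equation. In those works the drift per round is small compared with the noise. Here the two have the same size, and the equation degenerates as $n\to\infty$. A parabolic equation with a free viscosity parameter is used in \cite{CCGYZ} as a regularization. Choosing the viscosity to match the discrete model is the idea of a modified equation in numerical analysis \cite{WH}.

(iii) {\bf Smoothing and replacement:} That an average of translates of a value function is a supersolution is the basis of Krylov's method \cite{Krylov}; see \cite{JM} for a recent use with general noise. We combine it with Lindeberg's replacement argument in the presence of an added Gaussian, as in Zhai \cite{Zhai}. The random variance plays the part of the clock in a Skorokhod embedding. The lower bound uses a Gaussian shift identity of Bismut type \cite{Bismut}.

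\medskip\noindent{\bf Outline of the rest of the paper:}

Section \ref{sec-theory} describes the model and states the theorems, and Section \ref{sec-end} records what remains open. Appendix \ref{app} gives the lemmas and all proofs.

\section{Theory}\label{sec-theory}
\subsection{The Second-Order Strategic Law of Large Numbers}
In the model of \cite{CCGYZ}, the two arms of a coordinate have the same centered distribution and all draws are independent. Choosing arms is thus the same as choosing a vertex of $\Gamma$. In round $i$ a strategy $\theta$ selects a vertex $a_i$, on the basis of the past and possibly of independent randomization, and then observes $a_i+\xi^{(i)}$. The vectors $\xi^{(i)}$ are independent copies of $\xi=(\xi_1,\dots,\xi_d)$. We assume throughout that
\begin{equation}\label{noise}
\xi_1,\dots,\xi_d\text{ are independent},\quad E\xi_j=0,\quad E\xi_j^2=\sigma^2>0,\quad \nu:=\max_jE\xi_j^6/\sigma^6<\infty .
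\end{equation}
With an initial point $\eta\in\Gamma$ independent of the noise, put
\[
S_n^\theta=\eta+\sum_{i=1}^n(a_i+\xi^{(i)}),\qquad V_n(f)=\sup_\theta E\,f(S_n^\theta/n).
\]
We take $f$ to be Lipschitz on $\R^d$ for the Euclidean norm. This is no restriction, since a Lipschitz function on a subset extends with the same constant.

Let $B$ be a standard Brownian motion in $\R^d$ and define
\begin{equation}\label{Un}
U_n(f)=\sup_a E\,f\Big(\int_0^1a_t\,dt+\frac{\sigma}{\sqrt n}B_1\Big),
\end{equation}
where $a$ ranges over progressively measurable processes with values in $\Gamma$. By dynamic programming \cite[Chapter 4]{YZ}, $U_n(f)=u(0,0)$ for the viscosity solution of
\[
\partial_tu+\max_{p\in\Gamma}\,p\cdot D_xu+\frac{\sigma^2}{2n}\Delta u=0,\qquad u(1,\cdot)=f .
\]
Without the Laplacian one would get $u(0,0)=\max_\Gamma f$. The proofs use only \eqref{Un}. Finally, set
\[
\omega_n=1\quad\text{if }E\xi_j^3=0\text{ for all }j,\qquad \omega_n=\sqrt{\log n}\quad\text{otherwise}.
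\]

\begin{Thm}[\textbf{Second-Order Strategic Law of Large Numbers}]\label{thm-main}
There is a constant $C$, depending only on $\nu$, such that for every Lipschitz $f$ and every $n\ge2$,
\begin{equation}\label{main}
|V_n(f)-U_n(f)|\le\frac{L_f}{n}\Big(C\sigma d\,\omega_n+\diam\Gamma+E\|\eta\|\Big).
\end{equation}
\end{Thm}

\begin{remark}
Since $C$ does not depend on $\Gamma$, one may take $\Gamma=\Gamma_0/\sqrt n$ and $f(x)=\varphi(\sqrt n\,x)$. Then $U_n(f)$ does not depend on $n$, and \eqref{main} is a central limit theorem with controlled mean, with rate $\omega_n/\sqrt n$ for all Lipschitz $\varphi$.
\end{remark}

\subsection{Optimality of the Remainder}
For sums of independent variables with no control, the error of normal approximation over Lipschitz functions carries no logarithm. The next theorem shows that skewness and strategic choice together produce one.

\begin{Thm}[\textbf{Lower Bounds}]\label{thm-sharp}
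Fix $\Gamma$ and a noise satisfying \eqref{noise}. There is $c>0$ such that, for all large $n$:

(a) $\sup_{L_f\le1}|V_n(f)-U_n(f)|\ge c/n$;

(b) if $d\ge2$ and $E\xi_j^3\ne0$ for some $j$, then $\sup_{L_f\le1}|V_n(f)-U_n(f)|\ge c\sqrt{\log n}/n$.
\end{Thm}

The objective in (b) makes the player use one coordinate to record about $\log n$ successive bets on the noise in another. Each bet has stake of order $1/\sqrt{\log n}$, and skewness shifts each of them in the player's favor.

\subsection{Consequences for Global Optimization}
Let $G$ be a standard normal vector in $\R^d$ and $G^+$ its coordinatewise positive part.

\begin{Thm}[\textbf{Exact Convergence Rate}]\label{thm-max}
Fix $\Gamma$ and a noise satisfying \eqref{noise}.

(a) For either choice of sign,
\[
\sup_{L_f\le1}\pm\Big(V_n(f)-\max_\Gamma f\Big)=\frac{\sigma E\|G^+\|}{\sqrt n}+O\Big(\frac{\omega_n}n\Big).
\]

(b) If $f$ is Lipschitz and has a unique maximizer on $\Gamma$, then
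\[
V_n(f)=E\max_{x\in\Gamma}f\Big(x+\frac{\sigma G}{\sqrt n}\Big)+o(n^{-1/2}).
\]

(c) If $f$ is Lipschitz and has no maximizer on the boundary of $\Gamma$, then $V_n(f)=\max_\Gamma f+O(1/n)$, with a constant depending on $f$.
\end{Thm}

\begin{remark}
We have $E\|G^+\|\le\sqrt{d/2}$. The default noise in the experiments of \cite{CCGYZ} is uniform, with half-width $5\%$ of the side length, so $\omega_n=1$. On $[0,1]^{200}$ the coefficient of $n^{-1/2}$ in \eqref{old} then exceeds $100$, while the exact coefficient is below $0.29$.
\end{remark}

\begin{remark}
Part (b) says that, to second order, the player does as well as one who knows the noise in advance. Uniqueness is needed. For $f(x)=|x|$ on $[-1,1]$ the expectation in (b) is $1+\sigma E|G|/\sqrt n$, whereas $U_n(f)\le1+O(1/n)$ by \eqref{over} below.
\end{remark}

\section{Conclusion}\label{sec-end}
Up to order $\omega_n/n$, the value of strategic sampling depends on the noise only through its variance, and for $d\ge2$ this order is exact. One case is left open: for $d=1$ and skewed noise, our bounds place the remainder between $1/n$ and $\sqrt{\log n}/n$. We have not optimized the constant $C$ in \eqref{main}. The results concern optimal strategies, and make no claim about the sign-based algorithm of \cite{CCGYZ}.

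\appendix
\section{Lemmas and Proofs}\label{app}
By rescaling we assume $\sigma=1$. We work with sums instead of means, so we replace $f$ by the $1$-Lipschitz function $F(x)=nf(x/n)/L_f$. Products and square roots of vectors are taken coordinatewise. The letter $G$ denotes a standard normal variable or vector independent of everything else. Until the end of the proof of Theorem \ref{thm-main}, constants $C$ depend only on $\nu$.

For Lipschitz $\phi$ and $s\in[0,\infty)^d$ define
\[
\oM\phi(x)=\max_{a\text{ vertex of }\Gamma}\phi(x+a),\qquad \oP\phi(x)=E\phi(x+\xi),\qquad \oQ_s\phi(x)=E\phi(x+\sqrt s\,G),
\]
and $\oQ=\oQ_{(1,\dots,1)}$. These operators are monotone, commute with adding constants and do not increase Lipschitz constants. Also $\oM\oP\le\oP\oM$ and $\oM\oQ\le\oQ\oM$. Backward induction gives
\begin{equation}\label{dp}
\sup_\theta EF(S_n^\theta)=E\big[(\oM\oP)^nF(\eta)\big],
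\end{equation}
which is within $E\|\eta\|$ of $(\oM\oP)^nF(0)$. By Brownian scaling, $nU_n(f)/L_f$ equals
\[
W_n(F):=\sup_aEF\Big(\int_0^na_t\,dt+B_n\Big).
\]

\begin{Lem}\label{lem-round}
$0\le W_n(F)-(\oM\oQ)^nF(0)\le\diam\Gamma$.
\end{Lem}
\noindent\textbf{Proof of Lemma \ref{lem-round}:} The number $(\oM\oQ)^nF(0)$ is the best value over vertex-valued controls that are constant on each $(i-1,i]$ and chosen at time $i-1$. This gives the first inequality. Given any control $a$, define such a control $a'$ by using $\overline\mu_j$ on $(i-1,i]$ if $\int_0^{i-1}(a_{t,j}-a'_{t,j})dt\ge0$, and $\underline\mu_j$ otherwise. By induction this integral lies in $[-2r_j,2r_j]$ at all integer times. So the terminal points differ by at most $\diam\Gamma$.\done

The next lemma matches five moments by randomizing a Gaussian variance.

\begin{Lem}\label{lem-match}
Let $Y$ and $Y'$ be sums of $\ell$ and $\ell'$ independent copies, respectively, of two real variables with mean $0$, variance $1$ and sixth moment at most $\max(\nu,15)$. Suppose that $\ell\le2\ell'$, that $\ell'$ is large enough in terms of $\nu$, and that $\lambda>0$ satisfies $|\lambda^2-1|\le1/2$. Then there is a measurable $\zeta=\zeta(\lambda,Y')$ with $E\zeta=0$ such that
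\begin{equation}\label{match}
Y+\sqrt s\,G\qquad\text{and}\qquad\lambda Y'+\sqrt{s+\ell-\lambda^2\ell'+\zeta}\;G
\end{equation}
have the same first five moments, for every $s$ that makes the radicands nonnegative. Moreover $|\zeta|\le C_1\sqrt{\ell'}$, and $|\zeta|\le C_1$ if both third moments vanish, where $C_1=C_1(\nu)$.
\end{Lem}
\noindent\textbf{Proof of Lemma \ref{lem-match}:} Put $T=Y'/\sqrt{\ell'}$ and $v=\lambda^2\ell'$. We look for $\zeta=vq$ with $q=\sum_{l=0}^3q_lT^l\one\{|T|\le1\}$. Let $\kappa_k$ be the cumulants of a summand of $Y$. After dividing \eqref{match} by $\sqrt v$, the claim is the following identity of formal power series modulo $t^6$:
\[
E\,e^{tT+t^2q/2}\equiv\exp\Big(\frac{t^2}2+\sum_{k=3}^5\frac{\ell\kappa_k}{v^{k/2}}\frac{t^k}{k!}\Big).
\]
Both the right side and $Ee^{tT}$ have the form $\exp(t^2/2+\sum_{k=3}^5c_kt^k)$ with $|c_k|\le C(\ell')^{1-k/2}$, and $c_3=0$ if the third moments vanish. Subtracting $Ee^{tT}$ and comparing coefficients of $t^{k+2}$ leaves four equations,
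\[
E[T^kq]+\tfrac14k(k-1)E[T^{k-2}q^2]=e_k,\qquad k=0,1,2,3,
\]
where the second term is absent for $k<2$. Here $e_0=0$ and $\|e\|\le C/\sqrt{\ell'}$, improving to $\|e\|\le C/\ell'$ if the third moments vanish.

For $\mathbf q=(q_0,\dots,q_3)$ the equations read $A\mathbf q+\mathcal B(\mathbf q,\mathbf q)=e$, with $\mathcal B$ a bounded bilinear map and $A_{kl}=E[T^{k+l}\one\{|T|\le1\}]$. By the Berry--Esseen theorem, $A$ is within $C/\sqrt{\ell'}$ of the corresponding Gaussian Gram matrix, which is positive definite. Hence, for large $\ell'$, the map $\mathbf q\mapsto A^{-1}(e-\mathcal B(\mathbf q,\mathbf q))$ is a contraction of the ball of radius $2\|A^{-1}\|\|e\|$. Its fixed point is the limit of the iterates from $0$, so it is measurable in $\lambda$. It gives $|\zeta|\le Cv\|e\|$, and the equation for $k=0$ gives $E\zeta=0$.\done

We shall keep the variance positive by means of a small drift.

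\begin{Lem}\label{lem-drift}
Let $m_0,\dots,m_N\ge400$ satisfy $|m_i-m_{i-1}|\le1$, and let $\delta_i$ be martingale differences with $|\delta_i|\le1$. Define $w_0=\sqrt{m_0}$ and
\[
w_i=w_{i-1}+\beta_i+\delta_i,\qquad \beta_i=200\Big(\frac1{w_{i-1}}-\frac{w_{i-1}}{m_{i-1}}\Big).
\]
Then $19\le w_i\le m_i$, $|\beta_i|\le200$, $Ew_i^2\le4m_i$ and $E\beta_i^2\le C/m_i$.
\end{Lem}
\noindent\textbf{Proof of Lemma \ref{lem-drift}:} We prove by induction the bounds on $w_i$, together with $Ew_i^{-2}\le2/m_i$. These imply the bounds on $\beta_i$. Write $w=w_{i-1}$, $m=m_{i-1}$ and $\bar w=w+\beta_i$, and let $E'$ be expectation given the past. Then
\[
20\le w/2+200/w\le\bar w\le m-200+200/19,
\]
so $19\le w_i\le m_i$. Next, $E'w_i^2\le\bar w^2+1\le w^2(1-200/m)+600$, so $Ew_i^2\le4m-200\le4m_i$. Finally, Taylor's formula, $\bar w\ge20$ and $\bar w^2\ge w^2+2w\beta_i$ give
\[
E'w_i^{-2}\le\bar w^{-2}+3(\bar w-1)^{-4}\le\frac1{\bar w^2-4}\le\frac1{w^2(1-400/m)+396}.
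\]
The right side is a concave nondecreasing function of $w^{-2}$. Jensen's inequality yields $Ew_i^{-2}\le1/(m/2+196)\le2/m_i$.\done

We now set up the comparison. Let $\xi$ and $\xi'$ be the given noise and standard Gaussian noise, in either order, with averaging operators $\oP$ and $\oP'$. Put $\gamma=1/20$ if all third moments vanish, and $\gamma=0$ otherwise. Fix a large integer $\ell_*=\ell_*(\nu)$.

\smallskip\noindent\emph{Blocks.} For $0\le i\le N$ let $m_i=400+\min(i,N-i)$. Take the largest $N$ with $\sum_{i=0}^N(\ell_*+\lceil m_i^\gamma\rceil)\le n$. Raising $N$ by one adds a single term to this sum, and that term is at most $N$ once $n\ge n_0(\nu)$. Adding $1$ to some of the terms therefore gives integers with
\[
\ell_0+\dots+\ell_N=n,\qquad \ell_*+m_i^\gamma\le\ell_i\le\ell_*+m_i^\gamma+2 .
\]
If $\gamma=0$ and $\ell_*+1$ divides $n$, all $\ell_i$ equal $\ell_*+1$.

Let $Y'_1,\dots,Y'_N$ be independent, with $Y'_i$ a sum of $\ell_i$ copies of $\xi'$, and let $\cG_i=\sigma(Y'_1,\dots,Y'_i)$. A \emph{block policy} is a sequence $A_0,\dots,A_N$ in which $A_i$ is a $\cG_i$-measurable sum of $\ell_i$ vertices. Its endpoint is $X=\sum_{i=0}^NA_i+\sum_{i=1}^NY'_i$. Since $(\oM\oP')^\ell\le\oP'^\ell\oM^\ell$,
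\begin{equation}\label{block}
\max_{\text{block policies}}EF(X)=\oM^{\ell_0}\oP'^{\ell_1}\oM^{\ell_1}\cdots\oP'^{\ell_N}\oM^{\ell_N}F(0)\ge(\oM\oP')^nF(0)-\sqrt{d\ell_0}.
\end{equation}

\smallskip\noindent\emph{The variance process.} Put $\Lambda=2C_1\sqrt{\ell_*}$. Separately in each coordinate, run the recursion of Lemma \ref{lem-drift} with $\delta_i=\zeta_i/\Lambda$, where
\[
\lambda_i=\Big(1-\frac{\Lambda\beta_i+2\sqrt{m_i}-2\sqrt{m_{i-1}}}{\ell_i}\Big)^{1/2},\qquad\zeta_i=\zeta(\lambda_i,Y'_i).
\]
Here $\zeta$ comes from Lemma \ref{lem-match} with $(\ell,\ell')=(\ell_{i-1},\ell_i)$ and with $Y$ built from $\xi$. The recursion is well defined for large $\ell_*$. Indeed, inductively $\lambda_i$ is $\cG_{i-1}$-measurable, $|\lambda_i^2-1|\le(200\Lambda+1)/\ell_*\le1/2$, and $|\zeta_i|\le\Lambda$ for both values of $\gamma$. Define
\[
s_i=\Lambda w_i+2\sqrt{m_i}+\ell_*-\ell_i,\qquad D=\sum_{i=1}^N(\lambda_i-1)Y'_i .
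\]
In each coordinate, the definitions and Lemma \ref{lem-drift} give
\begin{gather}
s_i-s_{i-1}=\ell_{i-1}-\lambda_i^2\ell_i+\zeta_i,\label{sinc}\\
s_i\ge\sqrt{m_i},\qquad|s_i-s_{i-1}|\le C,\qquad Es_i^2\le Cm_i,\qquad E(\lambda_i-1)^2\le\frac{C}{m_i\ell_i^2},\label{sbd}
\end{gather}
and $s_0,s_N\le C$. As $D$ is a sum of martingale differences, $ED=0$ and
\begin{equation}\label{Dbd}
E\|D\|^2\le Cd\sum_im_i^{-1-\gamma}\le Cd\,\omega_n^2 .
\end{equation}

\begin{Lem}\label{lem-transfer}
For every $1$-Lipschitz $F$ and every block policy, $(\oM\oP)^nF(0)\ge EF(X+D)-Cd$.
\end{Lem}
\noindent\textbf{Proof of Lemma \ref{lem-transfer}:} Define $1$-Lipschitz functions by $\psi_N=\oM^{\ell_N}F$ and $\psi_{i-1}=\oM^{\ell_{i-1}}\oP^{\ell_{i-1}}\psi_i$. Since $(\oM\oP)^\ell\ge\oM^\ell\oP^\ell$, we have $(\oM\oP)^nF\ge\psi_0-\sqrt{d\ell_N}$. Put
\[
x_0=0,\qquad x_i=x_{i-1}+A_{i-1}+\lambda_iY'_i,\qquad\Xi_i=\oQ_{s_i}\psi_i(x_i).
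\]
Then $\Xi_0\le\psi_0(0)+C\sqrt d$. Since $x_N+A_N=X+D$, also $\Xi_N\ge F(X+D)-C\sqrt d$. It remains to show that $E\Xi_N\le\Xi_0+Cd$.

Condition on $\cG_{i-1}$, write $E'$ for the conditional expectation, and put $x=x_{i-1}+A_{i-1}$. Let $Y$ be an independent sum of $\ell_{i-1}$ copies of $\xi$. Because $\psi_{i-1}\ge\oP^{\ell_{i-1}}\psi_i(\cdot+A_{i-1})$ everywhere,
\[
\Xi_{i-1}\ge E'\psi_i(x+Y+\sqrt{s_{i-1}}\,G),\qquad E'\Xi_i=E'\psi_i(x+\lambda_iY'_i+\sqrt{s_i}\,G).
\]
Each of the two random vectors has conditionally independent coordinates, so we can exchange them one coordinate at a time.

In one coordinate, let $s_*$ be the conditional essential infimum of $\min(s_{i-1},s_i)$. By \eqref{sbd}, $s_*\ge\sqrt{m_i-1}$, and $s_{i-1}-s_*$ and $s_i-s_*$ lie in $[0,C]$. Split an independent $N(0,s_*)$ variable off both sides. Averaging a $1$-Lipschitz function over it gives a function whose sixth derivative is at most $Cs_*^{-5/2}$. The remaining variables are $Y+\sqrt{s_{i-1}-s_*}\,G$ and $\lambda_iY'_i+\sqrt{s_i-s_*}\,G$. By \eqref{sinc} and Lemma \ref{lem-match} their first five moments agree, and their sixth moments are at most $C\ell_i^3$. Taylor's formula gives
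\[
E'\Xi_i-\Xi_{i-1}\le Cd\,\ell_i^3m_i^{-5/4}\le Cd\,m_i^{-11/10}.
\]
The sum of these bounds over $i$ is at most $Cd$.\done

\noindent\textbf{Proof of Theorem \ref{thm-main}:} For $n\ge n_0$, apply Lemma \ref{lem-transfer} to an optimal block policy and use \eqref{block} and \eqref{Dbd}. This gives $(\oM\oP)^nF(0)\ge(\oM\oP')^nF(0)-Cd\omega_n$. The two noises can be taken in either order, so for the given noise
\[
|(\oM\oP)^nF(0)-(\oM\oQ)^nF(0)|\le Cd\,\omega_n .
\]
This also holds for $2\le n<n_0$, since both terms are within $n\sqrt d$ of $\oM^nF(0)$. Now \eqref{dp} and Lemma \ref{lem-round} give \eqref{main}.\done

\noindent\textbf{Proof of Theorem \ref{thm-sharp}(a):} Let $F(x)=\pm(r_1/\pi)\cos(\pi x_1/r_1)$. Its period is $\overline\mu_1-\underline\mu_1$, so $EF(S^\theta_n)$ does not depend on $\theta$. Choose the sign that makes it nonpositive. A continuous control can use a constant drift on $[n-1,n]$ that aims exactly at a maximum of $F$. Hence $W_n(F)\ge(r_1/\pi)e^{-\pi^2/(2r_1^2)}$.\done

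\noindent\textbf{Proof of Theorem \ref{thm-sharp}(b):} By \eqref{dp} and Lemma \ref{lem-round}, it suffices to find a $10$-Lipschitz $F$ with
\[
(\oM\oP)^nF(0)-(\oM\oQ)^nF(0)\ge c\sqrt{\log n}.
\]
After permuting, reflecting and translating coordinates, we may assume that $\kappa:=E\xi_1^3<0$, $\overline\mu_1=0$ and $\overline\mu_2=-\underline\mu_2=r_2$. We use the construction above with $\xi'$ Gaussian and $\gamma=0$. One more round changes each value by $O(1)$, so we may assume that all blocks have length $\ell=\ell_*+1$.

We fix a large integer $K$ and then let $n\to\infty$; $o(1)$ refers to this limit, uniformly in the index $k$ below. Constants $c,C$ and those in $O(\cdot)$ may depend on the model, but not on $K$, $k$ or $n$. We write $O_2(x)$ for a variable with $L^2$ norm at most $Cx$. Put
\begin{gather*}
R=K^{12},\qquad J=\Big\lfloor\frac{\log n}{5\log R}\Big\rfloor,\qquad\eps=\frac1{K\sqrt J},\qquad\alpha=\frac1{\log K},\\
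\rho_k=\ell R^{2J-k},\qquad\tau_k=\rho_k^2,\qquad T_k=K^8\tau_k\qquad(0\le k\le J).
\end{gather*}
Then $T_{k+1}=K^{-16}\tau_k$, $\rho_J\ge n^{1/5}/R$, and $T_1\le n/4$ for large $n$.

\medskip\noindent\emph{Step 1: the objective.} Consider the trigonometric polynomial
\[
H(y)=-16\sin^2\frac y2\,\sin\frac{y-\alpha}2\,\sin\frac{y-2\alpha}2 .
\]
It is positive exactly on $(\alpha,2\alpha)+2\pi\Z$, and $\{|H|\le x\}$ has measure at most $Cx^{1/4}$ in each period. As $\alpha\to0$, $\alpha^{-4}H(\alpha y)$ tends to $-y^2(y-1)(y-2)$ locally uniformly with all derivatives. The third derivative of this limit is at most $-6$ on $[1,2]$. Hence
\begin{equation}\label{H}
|H'|\le C\alpha^3,\qquad|H''|\le C\alpha^2,\qquad H'''\le-5\alpha\qquad\text{on }\{H>0\}.
\end{equation}
Let $h$ be the trigonometric polynomial with $Eh(y+G)=H(y)$. It has degree two and coefficients bounded uniformly in $\alpha$.

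Let $e(z)=\cos^2(\pi z/4)$ and $\langle z\rangle=\dist(z,2\Z)$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ off $[-2,2]$. Define functions of $(b,z)\in\R^2$ by $p_0=\Phi_0=0$ and, for $1\le k\le J$,
\begin{align*}
\chi_k&=\chi(p_{k-1}),\qquad p_k=p_{k-1}+\eps\,\chi_k\,h'(b/\rho_k)\,e(z/\tau_k),\\
\Phi_k&=\Phi_{k-1}+\eps\rho_k\big[\chi_k\,h(b/\rho_k)\,e(z/\tau_k)-K^3\langle z/\tau_k\rangle\big].
\end{align*}
The cutoff ensures $|p_k|\le3$. Let $[\phi]_k=\max_{1\le i+j\le2}\rho_k^i\tau_k^j\sup|\partial_b^i\partial_z^j\phi|$. Then $[\phi]_k\le[\phi]_{k-1}/R$, and the chain and product rules give
\[
[\chi_k]_k\le C\big([p_{k-1}]_k+[p_{k-1}]_k^2\big),\qquad[p_k]_k\le[p_{k-1}]_k+C\eps(1+[\chi_k]_k).
\]
By induction $[p_k]_k\le C\eps$ and $[\chi_k]_k\le C\eps/R$. Therefore $\partial_b(\Phi_k-\Phi_{k-1})=p_k-p_{k-1}+O(\eps^2)$, and summing over the levels gives
\begin{equation}\label{Phi}
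|\partial_b\Phi_k-p_k|\le\frac C{K^2},\quad|\partial_b^2\Phi_k|\le\frac{C\eps}{\rho_k},\quad|\partial_z\partial_b\Phi_k|\le\frac{C\eps}{\tau_k},\quad\mathrm{Lip}_z(\Phi_k)\le\frac{C\eps K^3}{\rho_k}.
\end{equation}
Set $\Phi=\Phi_J$ and $F(x)=5x_1+\Phi(x_1,x_2/r_2)$. Since $|\partial_b\Phi|\le4$, the function $F$ is increasing in $x_1$, and it is $10$-Lipschitz for large $n$.

\medskip\noindent\emph{Step 2: reduction to a covariance.} By backward induction, choose a block policy that is optimal from every history. As $F$ increases in $x_1$, we can take it to use $\overline\mu_1=0$ throughout in the first coordinate. All policies considered below do so.

We index time by the number of rounds left. For a multiple $t\le n/4$ of $\ell$, put $i(t)=N-t/\ell$ and $E_t=E[\,\cdot\mid\cG_{i(t)}]$. Let $(b_t,r_2z_t)$ be the first two coordinates of the position just after the move $A_{i(t)}$, so that $(b_0,z_0)$ corresponds to the endpoint. Given $\cG_{i(t)}$, the variable $b_0-b_t$ is $N(0,t)$, and $z_0-z_t$ is a sum of $t$ chosen signs and a $N(0,t/r_2^2)$ variable.

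Let $\Pi=\partial_b\Phi(b_0,z_0)$. By \eqref{Phi} and \eqref{Dbd}, $EF(X+D)=EF(X)+E[\Pi D^{(1)}]+o(1)$, where $D^{(1)}$ is the first coordinate of $D$. From now on $Y'_i,\lambda_i,\zeta_i,s_i$ and $D$ denote first coordinates. Lemma \ref{lem-transfer} and \eqref{block} give
\begin{equation}\label{cov}
(\oM\oP)^nF(0)-(\oM\oQ)^nF(0)\ge E[\Pi D]-C .
\end{equation}
Put $D_t=E_tD$. By \eqref{sbd}, $E(D_{t'}-D_t)^2\le C\log(t/t')$ for $0<t'<t\le n/4$.

\medskip\noindent\emph{Step 3: the martingale increments of $\Pi$.} Fix $t>0$ and $v\in\R$. Given $\cG_{i(t)}$, we may feed the policy the values $Y'_i+v\ell/t$ in place of $Y'_i$ for $i>i(t)$. This is another admissible policy. By a Gaussian change of variables, its conditional expectation of $\Phi$ is
\[
E_t\Big[\Phi(b_0-v,z_0)\exp\Big(\frac{v(b_0-b_t)}t-\frac{v^2}{2t}\Big)\Big].
\]
This is largest at $v=0$. Differentiating there gives
\begin{equation}\label{bismut}
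E_t\Pi=t^{-1}E_t\big[\Phi(b_0,z_0)\,(b_0-b_t)\big].
\end{equation}

Now take $t=T_k$ with $1\le k\le J$, and put $\bar\chi_k=\chi_k(b_t,z_t)$. For any continuation of the policy after $t$,
\begin{equation}\label{expand}
\begin{split}
\Phi(b_0,z_0)={}&\Phi_{k-1}(b_t,z_t)+\partial_b\Phi_{k-1}(b_t,z_t)\,(b_0-b_t)\\
&+\eps\rho_k\big[\bar\chi_k\,h(b_0/\rho_k)\,e(z_0/\tau_k)-K^3\langle z_0/\tau_k\rangle+O_2(1/K)\big].
\end{split}
\end{equation}
Indeed, by \eqref{Phi} the error in expanding $\Phi_{k-1}$ is $O_2(\eps K^3T_k/\rho_{k-1})=O_2(\eps\rho_k/K)$. Also $|\Phi-\Phi_k|\le C\eps K^3\rho_k/R$ and $\chi_k(b_0,z_0)-\bar\chi_k=O_2(\eps K^8/R)$.

Let $\Pi_k=E_{T_k}\Pi$. Insert \eqref{expand} into \eqref{bismut}. The bracket is $O_2(K^3)$ and $\rho_k/\sqrt{T_k}=K^{-4}$, so the conditional Cauchy--Schwarz inequality and then \eqref{Phi} give
\begin{equation}\label{Pik}
\Pi_k=\partial_b\Phi_{k-1}(b_{T_k},z_{T_k})+O_2(\eps/K)=\partial_b\Phi_{k-1}(b_0,z_0)+O_2(\eps/K).
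\end{equation}
Hence $\Pi_1$ and $\Pi-\Pi_J$ are $O_2(\eps)$, and for $k<J$
\begin{equation}\label{inc}
\Pi_{k+1}-\Pi_k=\eps\big[\bar\chi_k\,h'(b_0/\rho_k)\,e(z_0/\tau_k)+O_2(1/K)\big].
\end{equation}
These increments are orthogonal, so $\Pi_k=O_2(\eps\sqrt J)=O_2(1/K)$. By \eqref{Pik} and \eqref{Phi}, $p_{k-1}(b_{T_k},z_{T_k})=O_2(1/K)$, and so $\bar\chi_k=1+O_2(1/K)$. We may therefore replace $\bar\chi_k$ by $1$ in \eqref{expand} and \eqref{inc}.

\medskip\noindent\emph{Step 4: the decision at one level.} Fix $1\le k<J$ and write
\[
\rho=\rho_k,\qquad\tau=\tau_k,\qquad y=b_\tau/\rho,\qquad\hat z=z_0/\tau,\qquad\Omega=\{H(y)>0\}.
\]
The variable $y$ is Gaussian with variance at least one. Its density modulo $2\pi$ thus lies between two positive constants, and $c\alpha\le P(\Omega)\le C\alpha$.

Consider the following continuation after $T_k$. Choose the next $T_k-\tau$ signs so that their sum plus $z_{T_k}$ is within $2$ of an odd multiple of $\tau$. Take the last $\tau$ signs all equal, heading for the adjacent point of $4\tau\Z$ on $\Omega$ and for the adjacent point of $2\tau+4\tau\Z$ otherwise. The noise in $z_0/\tau$ after $T_k$ is $O_2(K^4/\rho)$. So under this continuation $e(z_0/\tau)-\one_\Omega$ and $\langle z_0/\tau\rangle$ are $o(1)$ in $L^2$. The optimal policy does at least as well, and the first line of \eqref{expand} is the same for both. Therefore, for the optimal policy,
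\begin{equation}\label{cell}
E\big[h(b_0/\rho)\,e(\hat z)\big]-K^3E\langle\hat z\rangle\ge E[H(y)\one_\Omega]-C/K .
\end{equation}
In particular $E\langle\hat z\rangle\le CK^{-3}$.

Let $t'=(1-K^{-2})\tau$, let $z^*$ be an even integer nearest to $z_{t'}/\tau$, and put $I=e(z^*)\in\{0,1\}$. Outside an event of probability $o(1)$ we have $|\hat z-z^*|\le2-K^{-2}/2$. In that case $|e(\hat z)-I|\le2K^2\langle\hat z\rangle$, because either $\langle\hat z\rangle=|\hat z-z^*|$ or $\langle\hat z\rangle\ge K^{-2}/2$. Thus $E|e(\hat z)-I|\le C/K$.

Now $I$ is $\cG_{i(t')}$-measurable and $E_{t'}h(b_0/\rho)=H(y)+O_2(1/K)$. So \eqref{cell} yields
\[
E\big[|H(y)|\,|I-\one_\Omega|\big]=E[H(y)(\one_\Omega-I)]\le C/K .
\]
Splitting according to whether $|H(y)|\le K^{-4/5}$ gives $P(I\ne\one_\Omega)\le CK^{-1/5}$. With \eqref{inc} we obtain
\begin{equation}\label{inc2}
\Pi_{k+1}-\Pi_k=\eps\big[\one_\Omega\,h'(b_0/\rho)+O_2(K^{-1/10})\big].
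\end{equation}

\medskip\noindent\emph{Step 5: the gain at one level.} We estimate
\[
\Sigma=E\big[\one_\Omega\,h'(b_0/\rho)\,(D_{T_{k+1}}-D_{T_k})\big].
\]
By \eqref{H}, the part $D_\tau-D_{T_k}$ contributes
\[
E[\one_\Omega H'(y)(D_\tau-D_{T_k})]=O(\alpha^{7/2}\sqrt{\log K})=O(\alpha^3).
\]
The other part is $\sum(\lambda_i-1)Y'_i$, where sums run over $i(\tau)<i\le i(T_{k+1})$. For these $i$, the variable $\one_\Omega(\lambda_i-1)$ is $\cG_{i-1}$-measurable. Gaussian integration by parts in $Y'_i$, followed by \eqref{sinc}, shows that this part contributes
\[
\frac1\rho E\Big[\one_\Omega h''(b_0/\rho)\sum\ell(\lambda_i-1)\Big]
=\frac1{2\rho}E\Big[\one_\Omega h''(b_0/\rho)\Big(s_{i(\tau)}-s_{i(T_{k+1})}-\sum\ell(\lambda_i-1)^2+\sum\zeta_i\Big)\Big].
\]
We treat the four terms using \eqref{sbd}. The first equals $(2\rho)^{-1}E[\one_\Omega H''(y)s_{i(\tau)}]=O(\alpha^{5/2})$. The second is $O(\sqrt{T_{k+1}}/\rho)=O(K^{-8})$. The third is $O(\rho^{-1}\log K)=o(1)$.

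For the fourth, equality of the third moments in \eqref{match} says that $E[Y'_i\zeta_i\mid\cG_{i-1}]=\ell\kappa/(3\lambda_i)$. Given $\cG_{i-1}$, the variable $\zeta_i$ is bounded and centered, and $(Y'_i,\zeta_i)$ is independent of $b_0-Y'_i$. Expanding $h''$ around $(b_0-Y'_i)/\rho$ gives
\[
E[h''(b_0/\rho)\zeta_i\mid\cG_{i-1}]=\frac{\ell\kappa}{3\lambda_i\rho}E[h'''(b_0/\rho)\mid\cG_{i-1}]+O(\rho^{-2}).
\]
There are $(1-K^{-16})\rho^2/\ell$ indices, and $\sum E|\lambda_i-1|\le C\rho$. Hence the fourth term equals
\[
\frac\kappa6(1-K^{-16})\,E[\one_\Omega H'''(y)]+O(1/\rho).
\]
By \eqref{H} and $\kappa<0$, this is at least $c\alpha^2-o(1)$. Altogether $\Sigma\ge c\alpha^2-C\alpha^{5/2}-o(1)$.

\medskip\noindent\emph{Step 6: summation.} By \eqref{inc2} and Step 5,
\[
E\big[(\Pi_{k+1}-\Pi_k)(D_{T_{k+1}}-D_{T_k})\big]\ge\eps\big(c\alpha^2-C\alpha^{5/2}-CK^{-1/10}\sqrt{\log K}-o(1)\big).
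\]
Fix $K$ so large that the right side is at least $c\eps\alpha^2/2$ for large $n$. By orthogonality of martingale increments, the sum of the left sides over $1\le k<J$ is $E[(\Pi_J-\Pi_1)D]$. This differs from $E[\Pi D]$ by $O(\eps\sqrt{\log n})=O(1)$. Thus $E[\Pi D]\ge c\alpha^2(J-1)/(2K\sqrt J)-C$. Since $J\asymp\log n$ for fixed $K$, \eqref{cov} completes the proof.\done

\noindent\textbf{Proof of Theorem \ref{thm-max}:} By Theorem \ref{thm-main}, it is enough to prove (a) and (b) with $U_n$ in place of $V_n$.

For (a), center $\Gamma$ at the origin and let $X_t=\int_0^ta_s\,ds+B_t$. Fix $y\in\R^d$ and take $\sgn0=-1$. Coordinatewise, put
\[
\tilde B_t=\int_0^t\sgn(X_s-y)\,dB_s,\qquad N_t=\int_0^t\sgn(X_s-y)\,a_s\,ds+\tilde B_t .
\]
By L\'evy's theorem $\tilde B$ is a standard Brownian motion in $\R^d$. Tanaka's formula and Skorokhod's reflection lemma give
\begin{equation}\label{refl}
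|X_{n,j}-y_j|=\max\Big\{|y_j|+N_{n,j},\ \max_{t\le n}(N_{n,j}-N_{t,j})\Big\}.
\end{equation}
Recall that the supremum of a Brownian motion with drift $-r$ has mean $1/(2r)$.

With $y=0$ and any control, \eqref{refl} gives
\begin{equation}\label{over}
|X_{n,j}|-nr_j\le\tilde B_{n,j}+\max_{t\le n}(-\tilde B_{t,j}-r_jt).
\end{equation}
So $E\dist(X_n,n\Gamma)\le\sqrt n\,E\|G^+\|+\sum_j1/(2r_j)$. Since $f\le\max_\Gamma f+\dist(\cdot,\Gamma)$ when $L_f\le1$, this proves the upper bound for the sign $+$. The function $f=\dist(\cdot,\Gamma)$ and the constant control $\overline\mu$ give the matching lower bound.

For the sign $-$, let $x^*$ maximize $f$ on $\Gamma$ and take $y=nx^*$. Use the bang-bang control $a_{t,j}=-r_j\sgn(X_{t,j}-y_j)$ of Bene\v s \cite{Benes}. It is admissible, because a scalar equation with bounded measurable drift and unit diffusion has a strong solution \cite{Zvonkin}. Since $|y_j|\le nr_j$, \eqref{refl} gives
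\[
|X_{n,j}-y_j|\le\tilde B_{n,j}^++\max_{t\le n}\big(\tilde B_{n,j}-\tilde B_{t,j}-r_j(n-t)\big).
\]
Hence $E\|X_n-nx^*\|\le\sqrt n\,E\|G^+\|+\sum_j1/(2r_j)$, which proves the upper bound. For the lower bound take $f(x)=-\|x-\underline\mu\|$, and note that $\|X_n-n\underline\mu\|\ge\|B_n^+\|$ under every control.

For (b), the upper bound on $U_n(f)$ follows from $\int_0^1a_s\,ds\in\Gamma$. For the lower bound, fix $t\in(0,1)$, let $x^*$ be the maximizer, and let $\hat x$ be a measurable maximizer of $f(\cdot+B_t/\sqrt n)$ on $\Gamma$. Use the control $x^*$ up to time $t$. Afterwards use $x^*+(\hat x-x^*)/(1-t)$ if this point lies in $\Gamma$, and $x^*$ otherwise.

By uniqueness and compactness, $\hat x$ is close to $x^*$ when $B_t/\sqrt n$ is small. Near $x^*$, the set $\Gamma$ coincides with a cone with apex $x^*$. So the second case requires $\|B_t\|\ge c(t,f)\sqrt n$, and it contributes $o(n^{-1/2})$. In the first case the payoff is
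\[
f(\hat x+B_1/\sqrt n)\ge\max_{x\in\Gamma}f(x+B_1/\sqrt n)-2L_f\|B_1-B_t\|/\sqrt n .
\]
The expected loss is thus at most $2L_f\sqrt{d(1-t)/n}+o(n^{-1/2})$. Let $n\to\infty$ and then $t\to1$.

For (c) we argue directly. There is $c>0$ such that $f\le\max_\Gamma f$ within distance $c$ of $\Gamma$, and such that a maximizer $x^*$ has distance at least $c$ from the boundary. Then $f\le\max_\Gamma f+L_f\dist(\cdot,\Gamma)^2/c$ everywhere. Under every strategy, $E\dist(S_n^\theta/n,\Gamma)^2\le d/n+E\|\eta\|^2/n^2$. This gives the upper bound.

For the lower bound, pull the upper arm of coordinate $j$ in round $i+1$ exactly when $S^\theta_{i,j}\le ix_j^*$. Looking back to the last such round, if there is one, gives
\[
S^\theta_{n,j}-nx_j^*\le|\eta_j|+2r_j+\max_{0\le m\le n}\sum_{m<i\le n}(\xi_j^{(i)}-c).
\]
By Kingman's inequality \cite{Kingman}, the supremum of a random walk whose steps have mean $-c$ and variance $1$ has expectation at most $1/(2c)$. The same argument applies to $nx_j^*-S^\theta_{n,j}$. Hence $E\|S_n^\theta/n-x^*\|=O(1/n)$, and (c) follows.\done

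\end{document}
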